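# What Passive-Aggressive Algorithms Remember

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which properties of an arbitrarily long input sequence can be read, with a margin, from the weight vector of a Passive-Aggressive algorithm. In classification and in ε-insensitive regression they are exactly the star-free languages, that is, the properties definable in first-order logic. Realizable data leaves exactly the $\mathcal R$-trivial languages, regression with $\varepsilon=0$ leaves exactly the $\mathcal L$-trivial languages, and the two restrictions together leave exactly the $\mathcal J$-trivial languages. These four learning settings thus match four of Green's relations on finite monoids. Uniclass prediction yields a fifth class, which we also characterize. In contrast, the prediction-based update, which acts only on mistakes, retains every regular language.

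## 1. Introduction

In this paper we ask what the weight vector of a Passive-Aggressive (PA) algorithm knows about the past. Crammer et al. (2006) derive these algorithms from one principle: fit the current example while moving as little as possible, so as to keep what was learned before. Their loss bounds measure how well the resulting vector predicts, but they do not say what is kept. After arbitrarily many rounds, can the vector tell which input came first, or which came last? Can it tell whether an input ever came twice in a row, or whether it came an even number of times?

To make this precise, we let each letter of a finite alphabet stand for a fixed block of examples. A set of words is *retained* if the weight vectors produced by its members stay at a positive distance from those produced by all other words. Arithmetic is exact and the length of the words is unbounded.

We characterize the retained languages in classification, regression and uniclass prediction, for both realizable and arbitrary data. A PA classifier can retain every first-order property of the sequence, including the first three questions above, and nothing else. On separable data it can remember the first letter but not the last. Regression with $\varepsilon=0$ can remember the last letter but not the first.

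The difficulty lies in the constructions. A PA update never increases the distance between two vectors, and it strictly decreases that distance whenever it displaces them differently. Reading a stored bit therefore erodes it, and no later update can amplify what is left.

We build on several earlier ideas. The passage from a margin to a finite automaton is due to Rabin (1963). The closest theorem we know concerns measure-only quantum automata, which evolve by linear projections and recognize the $\mathcal J$-trivial languages that are insensitive to doubling a letter (Bertoni et al., 2010; Comin and Bianchi, 2012). Our result for realizable regression with $\varepsilon=0$ is its counterpart and uses similar arguments. The other cases require affine or nonlinear projections and are, to our knowledge, new.

A second line of work concerns recurrent networks. Sarrof et al. (2024) obtain the star-free languages from stacks of diagonal recurrences in finite precision. Grazzi et al. (2025) relate parity to negative eigenvalues, and Nowak et al. (2026) study the role of the arithmetic. Petty et al. (2026) realize every aperiodic monoid with the delta rule (Schlag et al., 2021), using one layer for each factor of a Krohn–Rhodes decomposition. The delta rule with a step size in $(0,1)$ is PA-II regression with $\varepsilon=0$. Our results therefore give the exact power, with a margin, of one such layer making any fixed number of updates per letter. They also show that with a passive zone a single weight vector reaches all star-free languages, without layers or rounding.

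Sec. 2 states the main theorem and Sec. 3 proves its upper bounds. The constructions follow for classification (Sec. 4), regression (Sec. 5), and uniclass prediction together with the realizable case (Sec. 6). Sec. 7 treats the prediction-based update and Sec. 8 lists what remains open.

## 2. Problem Setting

Each example determines the closed convex set $K$ of vectors that suffer no loss on it:

- In classification, $K=\{\mathbf w: y(\mathbf w\cdot\mathbf x)\ge1\}$.
- In regression, $K=\{\mathbf w:|\mathbf w\cdot\mathbf x-y|\le\varepsilon\}$, with $\varepsilon\ge0$ fixed.
- In uniclass prediction, $K=\{\mathbf w:\|\mathbf w-\mathbf y\|\le\varepsilon\}$, with $\varepsilon>0$ fixed.

Instances are nonzero, and in uniclass prediction we put $\|\mathbf x\|=1$. Let $P_K$ be the projection onto $K$. The algorithms of Crammer et al. (2006) start at the origin and update by

$$\mathbf w\mapsto\mathbf w+\lambda(P_K\mathbf w-\mathbf w).\tag{1}$$

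For a fixed aggressiveness parameter $C>0$,

$$\lambda=1\ \ \text{(PA)},\qquad \lambda=\min\Big\{1,\frac{C\|\mathbf x\|}{\operatorname{dist}(\mathbf w,K)}\Big\}\ \ \text{(PA-I)},\qquad \lambda=\frac{\|\mathbf x\|^2}{\|\mathbf x\|^2+\frac1{2C}}\ \ \text{(PA-II)}.$$

Repeating an example moves $\mathbf w$ along the segment toward $P_K\mathbf w$, and the remaining distance tends to zero uniformly on bounded sets. Each update $F$ is the proximal map of a convex function, so it satisfies (Moreau, 1965)

$$\|F\mathbf w-F\mathbf w'\|^2+\|(F\mathbf w-\mathbf w)-(F\mathbf w'-\mathbf w')\|^2\le\|\mathbf w-\mathbf w'\|^2.\tag{2}$$

An *encoding* of a finite alphabet $\Sigma$ assigns to each letter a finite block of examples, all in a common space $\mathbb R^n$. It is *realizable* if some vector $\mathbf u$ has zero loss on all of them. For a word $s$, let $\mathbf w(s)$ be the vector obtained by processing the blocks of its letters in order. The encoding *retains* $L\subseteq\Sigma^*$ with *gap* $g>0$ if

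$$\|\mathbf w(s)-\mathbf w(s')\|\ge g\qquad\text{for all } s\in L,\ s'\notin L.$$

Blocks of length one describe PA running on a finite data set in an arbitrary order.

We define five classes of regular languages by conditions on the minimal automaton. We write $qz$ for the state reached from state $q$ on the word $z$, and $q_0$ for the initial state.

- $\mathsf H$: for all $q$ and $z$, we have $qz^{k+1}=qz^k$ for large $k$.
- $\mathsf R$: if $z$ fixes a state, then every letter of $z$ fixes it.
- $\mathsf L$: for all $q$, $z$ and every letter $a$ of $z$, we have $qaz^k=qz^k$ for large $k$.
- $\mathsf J=\mathsf R\cap\mathsf L$.
- $\mathsf U$: if $z$ fixes two distinct states, then every letter of $z$ fixes both.

The first four consist of the languages whose syntactic monoid is trivial for the corresponding Green's relation (Pin, 1986). In particular, a language is in $\mathsf L$ if and only if its reversal is in $\mathsf R$. The class $\mathsf H$ consists of the star-free languages (Schützenberger, 1965), which are the first-order definable ones (McNaughton and Papert, 1971). The class $\mathsf J$ consists of the Boolean combinations of conditions "$\pi$ is a subsequence of $s$" (Simon, 1975).

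**Theorem 1** *For PA, and for PA-II with any $C>0$, the languages retained by some encoding are exactly the following.*

| | realizable encodings | arbitrary encodings |
|---|:-:|:-:|
| classification, or regression with $\varepsilon>0$ | $\mathsf R$ | $\mathsf H$ |
| regression with $\varepsilon=0$ | $\mathsf J$ | $\mathsf L$ |
| uniclass prediction | $\mathsf R$ | $\mathsf U$ |

*The first row and the realizable column also hold for PA-I with any $C>0$.*

For example, over $\{a,b\}$, "begins with $a$" is in $\mathsf R$ but not in $\mathsf L$. The language "ends with $a$" is in $\mathsf L$ and $\mathsf U$ but not in $\mathsf R$. The language "has two consecutive $a$'s" is in $\mathsf H$ only, and parity is in none of the classes.

## 3. Analysis

We first show that no language outside the stated classes is retained. Two lemmas serve all of the cases.

**Lemma 2** *Fix a finite family of nonempty polyhedra, or of balls, in $\mathbb R^n$. The set of points reachable from the origin by steps of the form (1), with $K$ in the family and arbitrary $\lambda\in[0,1]$, is bounded.*

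**Proof** For balls, the points stay in the convex hull of the origin and the centers. For polyhedra, every infinite sequence of such steps is bounded (Meshulam, 1996; Bauschke and Tung, 2025, Thm. 2.5). A step with a fixed $\lambda$ does not increase distances. Hence, if the set reachable from the origin were unbounded, so would be the set reachable from any other point. Concatenating ever larger excursions would then give an unbounded sequence. ■

**Lemma 3** *If $L$ is retained with gap $g$, then $L$ is regular, and $\|\mathbf w(s)-\mathbf w(s')\|<g$ implies $q_0s=q_0s'$ in its minimal automaton.*

**Proof** By Eq. (2), $\|\mathbf w(s)-\mathbf w(s')\|<g$ implies $\|\mathbf w(sz)-\mathbf w(s'z)\|<g$ for every $z$. So $sz\in L$ if and only if $s'z\in L$. Words in distinct Myhill–Nerode classes thus have vectors at least $g$ apart, and by Lemma 2 there are finitely many classes. ■

Part (a) of the next theorem uses the classical asymptotic regularity argument for averaged maps (Browder and Petryshyn, 1966).

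**Theorem 4** *Let $L$ be retained by one of the three variants.*

*(a) $L\in\mathsf H$.*

*(b) If the encoding is realizable, then $L\in\mathsf R$.*

*(c) In regression with $\varepsilon=0$, if the variant is PA or PA-II, or the encoding is realizable, then $L\in\mathsf L$.*

*(d) In uniclass prediction with PA or PA-II, $L\in\mathsf U$.*

**Proof** Fix a state $q=q_0s$ and a word $z$ whose blocks contain at most $m\ge1$ examples in total. Put $\mathbf w_k=\mathbf w(sz^k)$.

(a) Let $\Delta_k=\mathbf w_{k+1}-\mathbf w_k$. Summing Eq. (2) over the examples of $z$ and using the Cauchy–Schwarz inequality gives

$$\|\Delta_{k+1}\|^2+\tfrac1m\|\Delta_{k+1}-\Delta_k\|^2\le\|\Delta_k\|^2.$$

Therefore $\Delta_{k+1}-\Delta_k\to0$, and $\mathbf w_{k+r}-\mathbf w_k=r\Delta_k+o(1)$ for each fixed $r$. The left-hand side is bounded independently of $r$ and $k$, so $\Delta_k\to0$. Now apply Lemma 3.

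(b) Eq. (2) with $\mathbf w'=\mathbf u$ shows that the squared step lengths of any run are summable. Thus $\mathbf w(sz^kz')-\mathbf w_k\to0$ for every prefix $z'$ of $z$. If $qz=q$, Lemma 3 gives $qz'=q$ for all these prefixes, so each letter of $z$ fixes $q$.

(c) Let $V$ be the span of the instances in the blocks of $z$, and let $a$ be a letter of $z$. The difference $\mathbf d_k=\mathbf w(saz^k)-\mathbf w_k$ lies in $V$. By Lemma 3 it suffices to show that $\mathbf d_k\to0$.

For PA and PA-II each update is affine, with linear part $I-\lambda\mathbf x\mathbf x^\top/\|\mathbf x\|^2$. This map fixes the vectors orthogonal to $\mathbf x$ and strictly shortens all others. The product of these maps over $z$ thus has norm less than $1$ on $V$, as required.

In the realizable case, the steps of both runs tend to zero, so their distances to each hyperplane of $z$ tend to zero. Hence $\mathbf x\cdot\mathbf d_k\to0$ for instances $\mathbf x$ that span $V$, and again $\mathbf d_k\to0$.

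(d) Consider one ball, and place its center at the origin. Let $\mathbf w$ be at distance $\ell>0$ from it, let $\mathbf w'$ be arbitrary, and let $\mathbf p,\mathbf p'$ be their projections. Then $\mathbf w=\alpha\mathbf p$ with $\alpha=1+\ell/\varepsilon$, and $\mathbf w'=\beta\mathbf p'$ with $\beta\ge1$, where $\beta=1$ or $\|\mathbf p'\|=\varepsilon$. In either case,

$$\|\mathbf w-\mathbf w'\|^2=\alpha\beta\|\mathbf p-\mathbf p'\|^2+(\alpha-\beta)\big(\alpha\varepsilon^2-\beta\|\mathbf p'\|^2\big)\ge\alpha\|\mathbf p-\mathbf p'\|^2.$$

So the update multiplies the distance by at most $1-\lambda+\lambda(1+\ell/\varepsilon)^{-1/2}$.

Now suppose that $z$ fixes $q$ and $p=q_0s'$, and that some letter of $z$ moves $q$. In every pass through $z$, the first such letter changes the state, so by Lemma 3 its block moves the vector by at least $g$. Every pass thus contains an example with $\ell\ge g/m$. It follows that $\mathbf w(s'z^k)-\mathbf w_k\to0$, and hence $p=q$. ■

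## 4. Binary Classification

A classification example can only describe a half-space that excludes the origin, and PA-I and PA-II take only partial steps. One reduction handles both issues.

A *system* assigns to each letter a finite list of arbitrary closed half-spaces. A *$\delta$-step* for a half-space $H$ moves $\mathbf w$ to any point of the segment $[\mathbf w,P_H\mathbf w]$ within distance $\delta$ of $P_H\mathbf w$. A *$\delta$-run* on a word starts at the origin and takes a $\delta$-step for each half-space in turn. The system *separates* $L$ if, for some $\delta,g>0$, every $\delta$-run on a word in $L$ ends at distance at least $g$ from the end of every $\delta$-run on a word outside $L$.

**Lemma 5** *If a system separates $L$, then all three variants retain $L$, both in classification and in regression with $\varepsilon>0$. If the half-spaces have a common point, the encodings can be chosen realizable.*

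The proof is in Appendix A.

Since reading a bit erodes it, we look for programs that read sparingly. A *program* has bits $r_1,\dots,r_n$, initially zero, and assigns to each letter a list of instructions of the form

$$\text{if } r_i=b_i \text{ for all } i\in G,\text{ then set } r_j:=b_j,\qquad G\subseteq\{1,\dots,j-1\}.\tag{3}$$

An instruction *fires* if its condition holds. It then *reads* the bits in $G$ and *writes* $r_j$, whether or not the value of $r_j$ changes. An instruction that does not fire neither reads nor writes.

A program is *frugal* if, for some $N$, no run reads a bit more than $N$ times without writing it in between. It *computes* a function $h$ if $h(s)$ is determined by the bits after processing $s$.

A finite monoid is *aperiodic* if $x^{k+1}=x^k$ for all its elements and all large $k$. The next proof follows the local divisor induction (Diekert et al., 2012). What we add is that this induction can be made frugal.

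**Lemma 6** *Every morphism $h$ from $\Sigma^*$ to a finite aperiodic monoid $M$ is computed by a frugal program.*

**Proof** We use lexicographic induction on $(|M|,|\Sigma|)$. If $h$ maps all letters to $1$, the empty program suffices. Otherwise choose a letter $c$ with $m=h(c)\ne1$.

The set $M'=mM\cap Mm$ is a monoid with product $(xm)\circ(my)=xmy$ and identity $m$. It is aperiodic because the $k$th power of $xm$ is $x^km$. It does not contain $1$, since $mx=1$ would give $1=m^kx^k=m^{k+1}x^k=m$. Hence $|M'|<|M|$.

By induction, a frugal program $A$ computes $h$ on words without $c$. Another frugal program $B$, over the alphabet $M$, computes the morphism $h'$ into $M'$ given by $h'(x)=mxm$. If $s=s_0cs_1c\cdots cs_k$, where $k\ge1$ and no $s_i$ contains $c$, then

$$h(s)=h(s_0)\cdot h'\big(h(s_1),\dots,h(s_{k-1})\big)\cdot h(s_k).\tag{4}$$

The new program has, in this order, the bits of $A$, a flag $f$, a bit $e_x$ for each $x\in M$, and the bits of $B$. On a letter other than $c$ it runs $A$. On $c$ it goes through all reachable contents $\alpha$ of the bits of $A$. With $x\in M$ the value that $\alpha$ represents, it executes:

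1. the instruction "if $A$ holds $\alpha$ and $f=0$, then $e_x:=1$";
2. the list of $B$ for the letter $x$, with "$A$ holds $\alpha$ and $f=1$" added to each condition.

After all contents have been tried, it unconditionally resets the bits of $A$ to zero and sets $f:=1$.

The flag tells whether $c$ has occurred. If it has not, $A$ holds $h(s)$. If it has, the bits $e_x$, the bits of $B$ and the bits of $A$ hold the three factors in Eq. (4).

It remains to check frugality. Between occurrences of $c$, the bits of $A$ undergo a fresh run of $A$. On $c$, they and the flag are read a bounded number of times and then written. The bits $e_x$ are never read. The bits of $B$ are read and written exactly as in a run of $B$. ■

We now store the bits at very different scales, so that each reading does little harm.

**Lemma 7** *If a frugal program computes the indicator of $L$, then some system separates $L$.*

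**Proof** Choose $\eta>0$ so small that $\beta=(4n+1+2N)\eta^2$ is at most $3^{-n}$. Put $E_i=3^{i-1}\beta\le\frac13$ and $\delta=\eta^{n+2}$. Define affine functions of $\mathbf w\in\mathbb R^n$ by $d_i^0=\eta^{-i}w_i$ and $d_i^1=1-d_i^0$. We replace instruction (3) by the half-space $\{f\le0\}$, where

$$f=d_j^{b_j}-2\sum_{i\in G}d_i^{b_i}.$$

A move along the normal that lowers $d_j^{b_j}$ by $\mu$ raises each $d_i^{b_i}$, $i\in G$, by $2\eta^{2(j-i)}\mu\le2\eta^2\mu$. It changes no other coordinate. Writing $f_+=\max\{f,0\}$, the exact projection has $\mu=f_+/(1+4\sum_{i\in G}\eta^{2(j-i)})$. Whenever $f\le1$, a $\delta$-step therefore has $\mu\ge0$ and

$$f_+-(4n+1)\eta^2\le\mu\le f_+.\tag{5}$$

Let $N_i\le N$ be the number of times $r_i$ has been read since it was last written, or since the start. We claim that throughout any $\delta$-run,

$$0\le d_i^{r_i}\le E_i-2\eta^2(N-N_i)\qquad\text{for all } i.\tag{6}$$

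This holds initially. Suppose that it holds before an instruction, so that all the $d_i^b$ lie in $[0,1]$.

If the instruction does not fire, then $d_i^{b_i}\ge\frac23$ for some $i\in G$. Hence $f<0$ and the step is passive.

If it fires, then $\mu\le d_j^{b_j}\le1$. For each bit that is read, $d_i^{r_i}$ grows by at most $2\eta^2$ while $N_i$ grows by one. For the written bit, Eq. (5) gives

$$0\le d_j^{b_j}-\mu\le2\sum_{i<j}E_i+(4n+1)\eta^2=E_j-2\eta^2N.$$

This proves Eq. (6). Runs that end with different bits thus end at distance at least $\eta^n/3$. ■

**Theorem 8** *All three variants retain every language in $\mathsf H$, both in classification and in regression with $\varepsilon>0$.*

**Proof** The transition monoid of the minimal automaton is aperiodic. Apply Lemmas 6, 7 and 5 in turn. ■

## 5. Regression

We turn to $\varepsilon=0$, where the sets $K$ are arbitrary hyperplanes and there is no passive zone. Scaling an instance together with its target leaves its hyperplane unchanged. We give all instances a common large norm. Then PA-II has a constant $\lambda$ as close to $1$ as we wish, and by Lemma 2 PA-I coincides with PA.

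Two encodings can be run side by side in orthogonal subspaces. The retained languages are therefore closed under Boolean operations, with or without realizability.

Our building block is a weighted version of the averaging chain of Brodsky and Pippenger (2002). Fix a nonempty word $\pi=a_1\cdots a_k$, a number $\eta\in(0,1)$, and $\lambda\in[1-\eta,1]$. Give vectors $(v_0,\dots,v_k)$ the inner product $\sum_i\eta^iv_iv_i'$. Let $T_i$ be the step (1) for the hyperplane $v_{i-1}=v_i$, that is,

$$v_i\mapsto v_i+\frac{\lambda}{1+\eta}(v_{i-1}-v_i),\qquad v_{i-1}\mapsto v_{i-1}-\frac{\lambda\eta}{1+\eta}(v_{i-1}-v_i).$$

The map $U_a$ applies the $T_i$ with $a_i=a$, in decreasing order of $i$. The map $U_s$ applies the maps of the letters of $s$ from left to right. Let $\mathbf e_0,\dots,\mathbf e_k$ be the coordinate vectors and put $\phi_\pi(s)=(U_s\mathbf e_0)_k$.

**Lemma 9** *If $\pi$ is not a subsequence of $s$, then $\phi_\pi(s)=0$. Otherwise $(1-\eta)^{3k+1}\le\phi_\pi(s)\le1$. Moreover, $\phi_\pi(as)\ge\phi_\pi(s)$ for every letter $a$.*

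**Proof** Each $T_i$ moves two adjacent coordinates toward each other without letting them cross. Starting from $\mathbf e_0$, we thus always have $1\ge v_0\ge\dots\ge v_k\ge0$. Because of the order within $U_a$, the coordinate $v_i$ first becomes positive only on a letter $a_i$ that arrives when $v_{i-1}$ is already positive. This proves the first claim.

The tail sum $\sum_{j\ge i}\eta^jv_j$ never decreases, and it lies between $\eta^iv_i$ and $\eta^iv_i/(1-\eta)$. So $v_i$ never falls below $1-\eta$ times any of its earlier values. Also, $T_i$ makes $v_i$ at least $(1-\eta)^2$ times the preceding value of $v_{i-1}$. Following an occurrence of $\pi$ gives the second claim.

Each $T_i$ is self-adjoint, and $\phi_\pi(s)=\eta^{-k}(U_s^*\mathbf e_k)_0$. The coordinates of $U_s^*\mathbf e_k$ are in nondecreasing order. On such vectors, each $T_i$ preserves this order and does not lower coordinate $0$. Since $U_{as}^*=U_a^*U_s^*$, the last claim follows. ■

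**Theorem 10** *In regression with $\varepsilon=0$, all three variants retain every language in $\mathsf L$, and they retain every language in $\mathsf J$ by a realizable encoding.*

**Proof** Take $\mathbf w=\mathbf v-\mathbf e_0$ as the weight vector. By Lemma 9, the chain retains "$\pi$ is a subsequence of $s$", and its hyperplanes share the point $\mathbf v=0$. Simon's theorem then gives $\mathsf J$.

In the rest of the proof, "contains" refers to subsequences. For nonempty words $\pi,\pi'$, let $S(\pi,\pi')$ be the set of words that contain $\pi$ and whose shortest suffix containing $\pi$ also contains $\pi'$. We first show that this language is retained.

Let $U$ and $U'$ be the chains for $\pi$ and $\pi'$, with $\eta$ so small that $\phi_\pi$ and $\phi_{\pi'}$ take values in $\{0\}\cup[\frac34,1]$. On the tensor product of their spaces, let the letter $a$ act by

$$\mathbf w\mapsto(U_a\otimes I)(\mathbf w+\mathbf e_0\otimes\mathbf e_0)-\mathbf e_0\otimes\mathbf e_0,\qquad\text{followed by}\qquad\mathbf w\mapsto(I\otimes U'_a)\mathbf w.$$

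This is the action of a block of examples. Indeed, each $T_i\otimes I$ or $I\otimes T_i'$ is a composition of steps (1) for hyperplanes with mutually orthogonal normals, and the translation only shifts these hyperplanes. We obtain

$$\mathbf w(sa)=(U_a\otimes U'_a)\,\mathbf w(s)+(U_a-I)\mathbf e_0\otimes U'_a\mathbf e_0.$$

Let $s_t$ be the suffix of $s$ that starts at position $t$. Unrolling the recursion, the last coordinate of $\mathbf w(s)$ equals

$$\psi(s)=\sum_{t=1}^{|s|}\big(\phi_\pi(s_t)-\phi_\pi(s_{t+1})\big)\,\phi_{\pi'}(s_t).$$

If $s$ does not contain $\pi$, then $\psi(s)=0$. Otherwise let $s_\tau$ be the shortest suffix containing $\pi$. The terms with $t>\tau$ vanish. By Lemma 9, the terms with $t<\tau$ are nonnegative and sum to at most $\phi_\pi(s)-\phi_\pi(s_\tau)\le\frac14$. The term $t=\tau$ is at least $\frac9{16}$ if $s\in S(\pi,\pi')$ and is zero otherwise. Thus $\psi\ge\frac9{16}$ on $S(\pi,\pi')$ and $\psi\le\frac14$ elsewhere.

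It remains to express any $L\in\mathsf L$ through these languages, which we do in the manner of Brzozowski and Fich (1980). Feed $s$ from right to left to the minimal automaton of the reversal of $L$, which has, say, $N$ states. This automaton never returns to a state it has left, so it changes state fewer than $N$ times.

Suppose that its first $i\ge0$ changes are caused by the letters $a_1,\dots,a_i$, and put $\pi=a_i\cdots a_1$. A letter that causes a change cannot have been read since the previous change. By induction, the $i$th change therefore occurs just as the shortest suffix containing $\pi$ has been read. A letter $a$ that moves the current state then causes the next change if and only if $s\in S(a\pi,a\pi)$ and $s\notin S(a\pi,b\pi)$ for every other letter $b$ that moves this state. Hence the finitely many languages $S(\pi,\pi')$ with $|\pi|,|\pi'|\le N$ determine the final state, and $L$ is a Boolean combination of them. ■

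## 6. Uniclass Prediction and the Realizable Case

In uniclass prediction every aggressive step erodes everything that is stored, so separate bits are of no use. We instead give each state its own point and move these points one at a time. The next lemma turns a point through an extra dimension by many small projections. Such half-turns are familiar from Bezdek and Connelly (2002), and rotation by projections from the quantum Zeno effect.

**Lemma 11** *Let $Z\subset\mathbb R^n$ be finite with $n\ge|Z|+2$. Let $\mathbf v\ne\mathbf v'$ satisfy $\|\mathbf v'-\mathbf z\|<\|\mathbf v-\mathbf z\|$ for all $\mathbf z\in Z$. Then there are $\theta<1$ and a composition $F$ of projections onto half-spaces containing $Z$ such that $\|F\mathbf w-\mathbf v'\|\le\theta\|\mathbf w-\mathbf v\|$ for all $\mathbf w$ near $\mathbf v$.*

**Proof** We have $(\mathbf v'-\mathbf v)\cdot(\mathbf z-\mathbf v)>0$ on $Z$. So there is a basis of unit vectors $\boldsymbol\nu_1,\dots,\boldsymbol\nu_n$ with $\boldsymbol\nu_i\cdot(\mathbf z-\mathbf v)>0$ on $Z$. Put $\mathbf v_0=\mathbf v$ and $\mathbf v_i=\mathbf v_{i-1}+t\boldsymbol\nu_i$. For small $t>0$, the half-spaces $\{\boldsymbol\nu_i\cdot(\mathbf w-\mathbf v_i)\ge0\}$ contain $Z$, the point $\mathbf v_n$ differs from $\mathbf v'$, and every $\mathbf z$ is strictly closer to $\mathbf v'$ than to $\mathbf v_n$.

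Projecting onto these half-spaces in turn takes $\mathbf v$ to $\mathbf v_n$. Near $\mathbf v$ this map is affine, and its linear part is the product of the maps $I-\boldsymbol\nu_i\boldsymbol\nu_i^\top$. This product has norm $\theta<1$ because the $\boldsymbol\nu_i$ span the space. Since projections do not increase distances, it now suffices to take $\mathbf v_n$ to $\mathbf v'$.

Let $\mathbf e$ be the unit vector pointing from $\mathbf v'$ to $\mathbf v_n$. Let $\mathbf e'$ be a unit vector orthogonal to $\mathbf e$ and to all $\mathbf z-\mathbf v'$. Choose $\mathbf c$ between $\mathbf v'$ and $\mathbf v_n$ with

$$\|\mathbf v'-\mathbf c\|=\cos^m(\pi/m)\,\|\mathbf v_n-\mathbf c\|.$$

As $m\to\infty$, the point $\mathbf c$ tends to the midpoint, so for large $m$ we have $\mathbf e\cdot(\mathbf z-\mathbf c)<0$ on $Z$. The half-spaces

$$\big\{(\mathbf w-\mathbf c)\cdot\big(\mathbf e'\cos\tfrac{i\pi}m-\mathbf e\sin\tfrac{i\pi}m\big)\ge0\big\},\qquad i=1,\dots,m,$$

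then contain $Z$. Starting from $\mathbf v_n$, each projection turns the point about $\mathbf c$ by the angle $\pi/m$ and multiplies its distance from $\mathbf c$ by $\cos(\pi/m)$. The last one ends at $\mathbf v'$. ■

**Lemma 12** *Let an automaton satisfy the condition defining $\mathsf U$. There are points $\mathbf v_q$ with $\mathbf v_{q_0}=0$, disjoint closed balls $B(\mathbf v_q,\rho)$ with $\rho>0$, a number $\theta<1$, and a system with the following properties. If $qa=q$, then $\mathbf v_q$ lies in every half-space of $a$. Otherwise, the composed projections of $a$ map $B(\mathbf v_q,\rho)$ into $B(\mathbf v_{qa},\theta\rho)$.*

**Proof** Run the automaton from two states $p,q$ at once, and count the letters that change the ordered pair while its two entries are distinct. By assumption, such a pair is never revisited once it is left. So the count has a finite maximum $\sigma(p,q)$ over all words. The function $\sigma$ is symmetric, $\sigma(q,q)=0$, and

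$$\sigma(pa,qa)\le\sigma(p,q)-1\qquad\text{whenever } p\ne q \text{ and } qa\ne q.\tag{7}$$

Besides the points $\mathbf v_q$, we introduce two auxiliary points $\mathbf v_q'$ and $\mathbf v_q''$ for every letter $a$ and every state $q$ moved by $a$. Their dependence on $a$ is suppressed. We prescribe the squared distance between any two distinct points to be $2+\eta\Gamma$. For $p\ne q$, whenever the points exist, $\Gamma$ is given by the table.

| pair | $\Gamma$ |
|---|---|
| $\mathbf v_p,\ \mathbf v_q$ | $6\sigma(p,q)$ |
| $\mathbf v_p,\ \mathbf v'_q$ | $6\sigma(p,q)-1$ |
| $\mathbf v'_p,\ \mathbf v'_q$ | $6\sigma(p,q)-2$ |
| $\mathbf v'_p,\ \mathbf v''_q$ | $6\sigma(p,q)-3$ |
| $\mathbf v''_p,\ \mathbf v''_q$ | $6\sigma(pa,qa)+2$ |
| $\mathbf v_p,\ \mathbf v''_q$ (also for $p=q$) | $6\sigma(p,qa)+1$ |

All other pairs have $\Gamma=0$. At $\eta=0$ these are the distances of a regular simplex, whose Gram matrix with $\mathbf v_{q_0}$ as origin is positive definite. So for small $\eta>0$ they are realized in a Euclidean space, whose dimension we may increase at will.

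Fix a letter $a$ and put a token on each $\mathbf v_q$. We move the tokens of the states moved by $a$, one at a time, in three rounds. The first round takes each token from $\mathbf v_q$ to $\mathbf v_q'$, the second to $\mathbf v_q''$, and the third to $\mathbf v_{qa}$.

Consider the tokens of $p\neq q$, and abbreviate $\sigma=\sigma(p,q)$ and $\bar\sigma=\sigma(pa,qa)$. If both tokens move, their value of $\Gamma$ runs through

$$6\sigma,\quad6\sigma-1,\quad6\sigma-2,\quad6\sigma-3,\quad6\bar\sigma+2,\quad6\bar\sigma+1,\quad6\bar\sigma.$$

If only one moves, it runs through $6\sigma,\ 6\sigma-1,\ 6\bar\sigma+1,\ 6\bar\sigma$. When $pa=qa$, the last move instead makes the two tokens coincide. By Eq. (7), every move brings the moving token strictly closer to all the others.

We implement each move by Lemma 11, with $Z$ the positions of the other tokens, and concatenate the lists. During the moves of other tokens, the distance of a point from a token does not increase. During the token's own moves, this distance shrinks locally by a factor less than $1$. The claim follows with $\theta$ the largest of these factors and $\rho$ small enough. ■

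**Theorem 13** *All three variants retain every language in $\mathsf U$ in uniclass prediction. They retain every language in $\mathsf R$ by a realizable encoding in classification, in regression with $\varepsilon>0$, and in uniclass prediction.*

**Proof** Take the system of Lemma 12, and let $m\geq1$ bound the length of its lists. Put $\delta=(1-\theta)\rho/m$. We claim that every $\delta$-run on $s$ ends in $B(\mathbf v_{q_0s},\rho)$. If $qa=q$, no $\delta$-step of $a$ increases the distance to $\mathbf v_q$. Otherwise, the $\delta$-steps of $a$ end within $m\delta$ of the exact projections. The claim follows by induction, so the system separates the language.

For uniclass prediction, replace each half-space $\{\boldsymbol\nu\cdot\mathbf w\ge b\}$, $\|\boldsymbol\nu\|=1$, by the ball of radius $\Lambda$ centered at $(b+\Lambda-\Lambda^{-1/2})\boldsymbol\nu$. For large $\Lambda$, this ball contains every $\mathbf v_q$ that the half-space contains. As $\Lambda\to\infty$, the projection onto it converges to the projection onto the half-space, uniformly on bounded sets. Fix a large $\Lambda$, rescale the space by $\varepsilon/\Lambda$, and repeat each example sufficiently often. Both cases of the induction above remain valid.

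Finally, for $L\in\mathsf R$, add to the minimal automaton a new state $\bot$ fixed by all letters. The enlarged automaton satisfies the condition defining $\mathsf R$, and hence that defining $\mathsf U$. The point $\mathbf v_\bot$ lies in all the half-spaces and in all the balls. So the uniclass encoding is realizable, and Lemma 5 gives the other two. ■

Thms. 4, 8, 10 and 13 together prove Thm. 1.

## 7. Cost-Sensitive Classification

Crammer et al. (2006) give two cost-sensitive updates, max-loss and prediction-based, with nearly identical loss bounds. Take two labels, unit costs, and $\Phi(\mathbf x,y)=y\mathbf x/2$. The max-loss update is then binary PA, and it retains exactly $\mathsf H$. The prediction-based update takes the PA step only after a wrong prediction. This discontinuity makes its memory strictly stronger.

**Theorem 14** *With any fixed tie-breaking rule, the binary prediction-based update retains every regular language.*

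**Proof** Take distinct standard basis vectors $\mathbf v_q,\mathbf v_q'$, two for each state, and translate them all so that $\mathbf v_{q_0}=0$. Append one more coordinate $\omega$. Given two of these points, $\mathbf p\ne\mathbf p'$, we construct three examples that, apart from changing $\omega$, move $\mathbf p$ to $\mathbf p'$ and fix all the other points.

Let $\beta=-\frac12-(\mathbf p'-\mathbf p)\cdot\mathbf p$, which is nonzero because the inner product is an integer. Present the instance $(\mathbf 0,1/\beta)$ with label $-1$ and then with label $+1$. The second prediction is wrong whether or not the first one is, so afterwards $\omega=\beta$.

Now present $\mathbf x=\frac25(\mathbf p'-\mathbf p,1)$ with label $+1$. The margin is $-\frac15$ at $\mathbf p$ and at least $\frac15$ at every other point. So only $\mathbf p$ is updated. Its loss is $\frac65$ and $\|\mathbf x\|^2=\frac{12}{25}$, so the step is exactly $(\mathbf p'-\mathbf p,1)$.

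The block of a letter $a$ first moves each $\mathbf v_q$ to $\mathbf v'_{qa}$ and then moves each $\mathbf v_q'$ to $\mathbf v_q$. ■

## 8. Discussion

We identified the memory of PA in three prediction problems, with and without realizability. Each restriction has a geometric cause. Realizable data brings the vector to rest, hyperplanes erase the starting point within their span, and balls erase the past at a rate set by the loss.

Two entries of Thm. 1 are false for PA-I, whose clipped steps are translations. In dimension one with $\|\mathbf x\|=1$, the sets $\{0\}$ and $\{2C\}$, or the balls $[-2\varepsilon,0]$ and $[2C,2C+2\varepsilon]$, make PA-I a saturating counter on $\{0,C,2C\}$. The language "the counter is zero" is in neither $\mathsf L$ nor $\mathsf U$. We have not characterized these two cases.

Our upper bounds hold for blocks of any length, but our constructions use long blocks, many dimensions and small gaps. The least dimension and block length for a given language, and the best gap relative to the norm of the weights, remain open.

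## Appendix A. From Half-Spaces to Examples

We prove Lemma 5. Write each half-space as $H=\{\boldsymbol\nu\cdot\mathbf w\ge b\}$ with $\|\boldsymbol\nu\|=1$. By Lemma 2, some $D\geq1$ bounds $\|\mathbf w\|$ and all the values $|\boldsymbol\nu\cdot\mathbf w-b|$ along all $\delta$-runs. We let it bound them also at the common point $\mathbf u$, if one is given.

For regression, the example $(S\boldsymbol\nu,Sb+\varepsilon)$ with $S=2\varepsilon/D$ has zero-loss set $\{0\le\boldsymbol\nu\cdot\mathbf w-b\le D\}$. This set contains $\mathbf u$, and the projection onto it agrees with $P_H$ along all runs. Sufficiently many repetitions make a $\delta$-step.

For classification, append a coordinate $\omega$. Choose $\kappa\in(0,1]$ with $\kappa(D+2)+\kappa^2D\le\delta/2$, and then $B>1$ with $b+\kappa(B-1)>0$ for every $b$. Replace $H$ by the three half-spaces

$$\{\omega\le-B\},\qquad\{\omega\ge B\},\qquad H'=\{\boldsymbol\nu\cdot\mathbf w+\kappa(\omega-B+1)\ge b\},$$

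omitting the first in the realizable case. Each excludes the origin and is thus the zero-loss set of an example, which we repeat a large fixed number of times. We show by induction that $\mathbf w$ performs a $\delta$-run, and that whenever the repetitions of some $H'$ begin,

$$0\le\omega-B+1\le D+2.\tag{8}$$

Assume Eq. (8), and let $d=(b-\boldsymbol\nu\cdot\mathbf w)_+$. The projection onto $H'$ adds $\tau(\boldsymbol\nu,\kappa)$, where

$$\tau=\frac{\big(b-\boldsymbol\nu\cdot\mathbf w-\kappa(\omega-B+1)\big)_+}{1+\kappa^2}.$$

Then $0\le\tau\le d$ and $d-\tau\le\kappa(D+2)+\kappa^2D\le\delta/2$. Enough repetitions therefore make a $\delta$-step for $H$, and they raise $\omega$ by at most $D$.

It remains to verify Eq. (8). In the general case, $\omega$ stays in $[-B,B+D]$. The first half-space brings it below $B$, and the second brings it into $[B-1,B]$.

In the realizable case, the first repetitions of $\{\omega\ge B\}$ bring the vector to $(\mathbf 0,\omega)$ with $\omega\in[B-1,B]$, and $\omega$ never decreases afterwards. The point $(\mathbf u,B)$ lies in all the half-spaces used, so the encoding is realizable. The distance to this point never increases, and hence $\omega-B\le\|\mathbf u\|+1\le D+1$. ■
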